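# Decentralised monotone problems over arbitrary convex bodies with nearly linear communication in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized gradient methods send a number of bits nearly linear in the dimension $n$, but their quantizers are built for particular norms. Cutting-plane methods work in any geometry, but send about $n^2$ bits. We combine the two advantages in polynomial time. Suppose that the nodes of a connected network share random bits and a membership oracle for a convex body, and that their first-order oracles return linear forms which vary by at most $1$ over the body. We give a protocol that computes an $\varepsilon$-accuracy certificate with high probability and sends $\widetilde O(n/\varepsilon^2)$ bits over each edge. It therefore solves convex minimisation, convex-concave saddle-point problems, monotone variational inequalities, and affine-constrained problems with primal recovery, with oracles bounded in any norm. Already for two nodes, the dependence on $n$ is optimal up to logarithms for every body.

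## 1. Introduction

Pasechnyuk, Dvurechensky, Uribe and Gasnikov [1] replace a gradient by a few coordinate indices drawn with probability proportional to size (PPS). Their primal-dual method controls both the objective and the constraint violation with high probability. The construction relies on a particular geometry: the gradient is bounded in $\ell_1$, and the method is Euclidean.

A general norm has no distinguished coordinates, and the extreme points of its unit ball may take $n$ bits to name. It is therefore unclear whether cheap communication is a feature of a few norms or of convexity itself. It is also unclear whether a suitable quantizer could be computed.

**Contributions.** Let $X\subset\mathbb R^n$ be a convex body. When a point $x_t\in X$ is queried, each of $m$ nodes privately receives a vector $g_t^i$ from

$$S(X)=\{g:\ |\langle g,x-x'\rangle|\le 1\ \text{ for all }x,x'\in X\}.$$

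After scaling, this covers Lipschitz problems in every norm. Put $\bar g_t=\frac1m\sum_i g_t^i$. An *$\varepsilon$-certificate* [8] is a probability vector $\lambda$ such that

$$\max_{x\in X}\ \sum_t\lambda_t\langle \bar g_t,x_t-x\rangle\le\varepsilon. \tag{1}$$

Our main result, Theorem 3, computes a certificate in polynomial time with $\widetilde O(n/\varepsilon^2)$ bits per edge, given shared randomness and a membership oracle for $X$. It has two ingredients.

1. *A polynomial-time quantizer for every body.* With $\widetilde O(p/\varepsilon^2)$ bits it approximates a bounded linear form to accuracy $\varepsilon$ on all but a fraction $2e^{-p}$ of the body. In place of large coordinates it uses eigenvectors of a posterior covariance matrix, which the receiver finds from a noisy hint.
2. *A recursion that merges cuts.* Unbiasedness controls the quantization error at one fixed point, whereas (1) needs control at all points. We merge two cuts into one of almost twice the depth, and transmit each cut only as accurately as its depth requires.

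**Motivating application.** The Wasserstein barycentre objective for the distance $W_1$ is Lipschitz in the transport norm. Replacing this norm by $\ell_1$ introduces the diameter of the support, which may be much larger than the optimal value. Our protocol works in the transport norm directly (Section 6).

**Related works.** *Decentralised optimisation.* Tsitsiklis and Luo [2] proved a lower bound linear in $n$ and gave a centre-of-gravity protocol with quadratic cost. Vempala, Wang and Woodruff [3] round cuts in isotropic position, also at quadratic cost. See [4] for further high-accuracy results, and [7] for compressed methods for variational inequalities in Euclidean space. We know of no published bound that is nearly linear in $n$ for general bodies.

| Method | Geometry | Bits |
|---|---|---|
| Centre of gravity [2, 3] | any body | $\widetilde O(n^2)$ |
| Quantized gradient and mirror descent [5, 6] | $\ell_p$ | $\widetilde O(n/\varepsilon^2)$ |
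| This work | any body | $\widetilde O(n/\varepsilon^2)$ |

*Table 1. Communication for two nodes, with the Lipschitz constant and the diameter normalised.*

*Quantization.* The mere existence of our codes is a covering estimate of the type studied in Sudakov minoration for log-concave measures [10, 11]. Closely related estimates for centroid bodies appear in [12, Section 7]. What we add is an efficient encoder and decoder.

We use posterior covariances as in Eldan's stochastic localisation [13], together with estimates from [14, 15]. The proof of Lemma 3 builds on Cordero-Erausquin's idea of combining the remainder in a transport inequality with a spectral gap [16]. Sampling one term of a telescoping sum is the debiasing device of [9]. Network aggregation follows the scheme of mergeable summaries [17].

**Limitations.** The logarithmic factors and the degree of the running time are large. The method is not accelerated and makes $\widetilde O(n/\varepsilon^2)$ passes over a spanning tree. We do not claim that the dependence on $\varepsilon$ is optimal.

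**Notations.**

1. $|\cdot|$ is the Euclidean norm, $B_2$ its unit ball, $G$ a standard Gaussian vector, and $\mu_K$ the uniform probability measure on $K$. The letters $C,c$ denote absolute constants.
2. We take $n\ge2$, $\varepsilon,\delta\in(0,1/2)$ and $L=\lceil C_0\ln\frac{nm}{\varepsilon\delta}\rceil$, where $C_0$ is a sufficiently large constant. The symbol $\widetilde O$ hides a fixed power of $L$. "With high probability" means with failure probability at most $L^Ce^{-L}$. The protocol involves $(nmL/\varepsilon)^C$ such events, so all hold with probability at least $1-\delta$.
3. $X$ is given by a membership oracle, an inscribed ball and a circumscribed ball, with ratio of radii $\kappa$. "Polynomial" refers to $n,m,1/\varepsilon,L,\log\kappa$. Local computation uses real arithmetic, and messages are bit strings.
4. A computation is *public* if it uses only common data and shared randomness. It needs no communication. The standard subroutines are listed in Appendix A.2.
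5. Put $\zeta=(nL)^{-40}$. A body $K$ is *rounded* if its barycentre has norm at most $\zeta$ and $\|\operatorname{Cov}\mu_K-I\|_{op}\le\zeta$. Then $\frac12B_2\subset K\subset 3nB_2$ and $S(K)\subset B_2$. Rounding is a public affine change of coordinates.

## 2. Quantization in an arbitrary geometry

Throughout this section $K$ is rounded and $1\le p\le (nL)^2$. Define the norm

$$\|v\|_{(p)}=\sup\Big\{\Big|\int\langle v,x\rangle\,d\nu(x)\Big|:\ \nu\text{ is a probability measure},\ \nu\le e^p\mu_K\Big\}.$$

Taking $\nu$ uniform on a cap of $K$ shows that

$$\mu_K\big(|\langle v,x\rangle|>\|v\|_{(p)}\big)\le 2e^{-p}. \tag{2}$$

Also $\|v\|_{(p)}\le3n|v|$.

### 2.1. Euclidean approximation and PPS sampling

Let $\Phi_b$ be a shared $b\times n$ matrix of independent random signs.

**Lemma 1.** *With high probability the following holds for all $g\in S(K)$. From any $y$ with $|y-\Phi_bg|\le1$ one can compute in polynomial time a vector $s\in S(K)$ with $|s-g|\le CL/\sqrt b$.*

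*Proof.* By Lemma A.1(a), $S(K)$ has Gaussian width at most $CL$. The matrix deviation inequality (Appendix A.1) gives $\sqrt b\,|v|\le|\Phi_bv|+CL$ for all $v\in2S(K)$. Use convex programming to find $s\in S(K)$ with $|\Phi_bs-y|\le2$, and take $v=s-g$. ∎

Fix $T=2^I$. Let $s_j$ be decoded from the first $2^j$ rows of $\Phi_T$, and put $s_0=0$. Draw a level $j\in\{1,\dots,I\}$ with probability $2^{-j}$, and set

$$\operatorname{PPS}(g)=2^j(s_j-s_{j-1}).$$

With the remaining probability, set $\operatorname{PPS}(g)=0$. Thus each increment is drawn with probability proportional to the bound on its squared size.

Let $b$ be the number of linear measurements used, namely $2^j$ or $0$. On the event of Lemma 1,

$$\mathbb E\,b=I,\qquad |\operatorname{PPS}(g)|^2\le CL^2b,\qquad |\mathbb E\operatorname{PPS}(g)-g|\le CL/\sqrt T. \tag{3}$$

### 2.2. The heavy part of a vector

For a Gaussian measure we would have $\|v\|_{(p)}\le C\sqrt p\,|v|$. For a convex body the ratio can be of order $p$. We now isolate the part of a vector that is responsible for the difference.

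Let $x,x'\sim\mu_K$ and $G$ be independent. Put $u=x-x'$ and $w=u+LG$. The law $\rho$ of $w$ has density $e^{-V}$, with $V$ smooth and convex. Define

$$\Sigma(y)=L^{-2}\operatorname{Cov}(u\mid w=y),\qquad\text{so that}\qquad L^2\nabla^2V=I-\Sigma .$$

**Lemma 2.** *We have $0\preceq\Sigma(y)\preceq I$ and $\|\Sigma(y)-\Sigma(y')\|_F\le 2|y-y'|/L$.*

*Proof.* The conditional law of $u$ is $L^{-2}$-strongly log-concave, so its Poincaré constant is at most $L^2$. This gives the first claim.

Let $\bar u$ be $u$ centred under this law. For a symmetric matrix $M$ and a unit vector $e$,

$$\langle M,\partial_e\Sigma\rangle=L^{-4}\operatorname{Cov}\big(\langle M\bar u,\bar u\rangle,\langle e,\bar u\rangle\big).$$

The first variable has variance at most $4L^2\,\mathbb E|M\bar u|^2\le4L^4\|M\|_F^2$, and the second at most $L^2$. Hence $\|\partial_e\Sigma\|_F\le2/L$. ∎

Let $\omega$ be uniform on $[0,1]$ and independent of $w$. The *heavy part* of $z$ is

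$$H(z)=\mathbb E\,\Sigma(w+\omega z)\,z .$$

Clearly $|H(z)|\le|z|$.

**Lemma 3.** *If $|z|\le L\sqrt p$, then $\|z-H(z)\|_{(p)}\le CL^3p$.*

*Proof.* Put $\xi(y)=L^2(\nabla V(y+z)-\nabla V(y))$. All expectations below are with respect to $\rho$. We have $\mathbb E\xi=z-H(z)$ and $\nabla\xi(y)=\Sigma(y)-\Sigma(y+z)$. By Lemma 2,

$$|\xi|\le|z|,\qquad\|\nabla\xi\|_{op}\le1,\qquad\|\nabla\xi\|_F\le2\sqrt p. \tag{4}$$

*Step 1: transport.* Fix a probability measure $\nu\le e^p\mu_K$ and a sign. Let $\pi$ be the law of $\pm(x_\nu-x')+LG$, where $x_\nu\sim\nu$ is independent of $x'$ and $G$. Since $u$ is symmetric, $\pi\le e^p\rho$.

Let $y\mapsto y+d(y)$ be the Brenier map from $\rho$ to $\pi$. It is smooth, and $I+\nabla d$ is symmetric and positive definite. Its optimality gives $\mathbb E|d|^2\le Cn^2$. Define the non-negative functions

$$D=V(y+d)-V(y)-\langle\nabla V(y),d\rangle,\qquad \Theta=\operatorname{tr}\nabla d-\ln\det(I+\nabla d).$$

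The change of variables formula and $\pi\le e^p\rho$ give, pointwise,

$$V(y+d)-V(y)-\ln\det(I+\nabla d)\le p .$$

Integration by parts gives $\mathbb E\operatorname{tr}\nabla d=\mathbb E\langle\nabla V,d\rangle$. To justify it, insert cutoffs increasing to $1$ whose gradients tend uniformly to $0$, and use $d,\nabla V\in L^2(\rho)$ and $I+\nabla d\succeq0$. This also shows that $\nabla d$ is integrable. Consequently

$$\mathbb ED+\mathbb E\Theta\le p. \tag{5}$$

*Step 2: convexity.* We have

$$\langle\nabla V(y+z),d-z\rangle\le V(y+d)-V(y+z)\le D+\langle\nabla V(y),d-z\rangle .$$

Thus $\langle\xi,d-z\rangle\le L^2D$. By (4) and (5),

$$\mathbb E\langle\xi,d\rangle\le L^2p+|z|^2\le2L^2p. \tag{6}$$

*Step 3: replacing $\xi$ by its mean.* Let $P_s$ be the semigroup of the diffusion $dY=-\nabla V(Y)\,ds+\sqrt2\,dW$. Since $V$ is convex, the derivative of $Y_s$ with respect to its starting point has operator norm at most $1$. Hence $M=\nabla P_s\xi$ satisfies the last two bounds in (4).

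For $|\alpha|\le\frac12$ and $\beta>-1$,

$$\alpha\beta-\beta+\ln(1+\beta)\le-\alpha-\ln(1-\alpha)\le\alpha^2 .$$

Apply this in an eigenbasis of $\nabla d$, with $\beta$ an eigenvalue and $\alpha=\pm M_{ii}/2$. Summing over $i$ gives

$$|\langle M,\nabla d\rangle|\le\tfrac12\|M\|_F^2+2\Theta\le2p+2\Theta .$$

Integrating by parts with the same cutoffs, we obtain

$$\Big|\frac{d}{ds}\mathbb E\langle P_s\xi,d\rangle\Big|=\big|\mathbb E\langle\nabla P_s\xi,\nabla d\rangle\big|\le4p .$$

By Lemma A.1(b), the Poincaré constant of $\rho$ is at most $2L^2$. At time $s=2L^3$ we therefore have $\|P_s\xi-\mathbb E\xi\|_{L^2(\rho)}\le e^{-L}|z|$. Together with (6), this yields

$$\langle\mathbb E\xi,\mathbb Ed\rangle\le2L^2p+8L^3p+Cne^{-L}|z|\le CL^3p .$$

Finally, $\mathbb Ed=\pm(\int x\,d\nu-\int x\,d\mu_K)$, and the second integral has norm at most $\zeta$. Both $\nu$ and the sign were arbitrary. ∎

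### 2.3. Encoding the heavy part

**Lemma 4.** *Suppose that the sender knows $z$ with $|z|\le L\sqrt p$. In polynomial time and with high probability, it can compute a vector $h$ with $|h-H(z)|\le\zeta$ and a message of $\widetilde O(p)$ bits. The message decodes in polynomial time to a vector $\hat h$ with $|\hat h-h|\le\sqrt p$.*

*Proof.* We may assume $z\neq0$. The sender computes $h$ by Monte Carlo. We first describe one *hint*.

The parties share $\omega$, $u$ and independent standard Gaussian vectors $G_1,\dots,G_b$, where $b=\lceil C(p+L)\rceil$. Put $e=z/|z|$ and $\beta=(\langle G_i,e\rangle)_{i\le b}$. The sender draws $\gamma\sim N(0,1)$ and chooses a unit vector $\alpha\in\mathbb R^b$ with

$$\langle\alpha,\beta\rangle=\omega|z|/L+\gamma .$$

Its choice depends on the random data only through $(\beta,\omega,\gamma)$. Such a vector exists except with probability $e^{-L}$, because $|\beta|$ then exceeds the absolute value of the right-hand side.

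Given $(\beta,\omega,\gamma)$, the component of $\sum_i\alpha_iG_i$ orthogonal to $e$ is standard Gaussian. Outside the exceptional event, therefore,

$$y:=u+L\sum_i\alpha_iG_i=w+\omega z,$$

with $w\sim\rho$ independent of $\omega$. The sender transmits $\alpha$ to accuracy $\zeta/\sqrt{nb}$. Both parties obtain the same $\tilde y$, with $\mathbb E|y-\tilde y|\le L\zeta$.

They publicly estimate $\Sigma(\tilde y)$ to accuracy $\zeta$ in operator norm, and keep the $N=\lceil CpL^2\rceil$ largest eigenvalues (all of them if $N\ge n$). Call the resulting matrix $\widetilde\Sigma$. The sender transmits the coordinates of $z$ along the retained eigenvectors, with $O(L)$ bits each. This determines $\widetilde\Sigma z$ up to an error $\zeta$.

By Lemma 2 and Weyl's inequality, the $(N+1)$-st eigenvalue of $\Sigma(w+\omega z)$ is at most $\|\Sigma(w)\|_{op}+2\sqrt{p/N}$. By Lemma A.1(c), $\mathbb E\|\Sigma(w)\|_{op}\le C/L^2$. The expected distance between the decoded vector and $\Sigma(w+\omega z)z$ is thus at most

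$$L\sqrt p\,\big(C/L^2+2\sqrt{p/N}+C\zeta+L^Ce^{-L}\big)\le\sqrt p/8 .$$

Let $\hat h$ be the average over $64L^2$ independent hints. The average of the corresponding exact vectors has expected distance at most $|z|/(8L)\le\sqrt p/8$ from $H(z)$. Hence $\mathbb E|\hat h-h|\le\sqrt p/2$, and $|\hat h-h|\le\sqrt p$ with probability at least $1/2$.

The sender can check this condition. It tries $2L$ independent batches and transmits the index and the contents of the first successful one. ∎

**Theorem 1.** *Let $K$ be rounded, let $1\le p\le(nL)^2$, and let $r>0$ be public. With shared randomness, any $v$ with $|v|\le r$ can be encoded in $\widetilde O(p)$ bits so that, with high probability, the decoded vector satisfies*

$$\|v-\hat v\|_{(p)}\le CL^2\sqrt p\;r,\qquad|\hat v|\le(1+4/L)\,r .$$

*Encoding and decoding take polynomial time.*

*Proof.* Put $v_0=v$ and $r_i=rL^{-i}$. Given $|v_i|\le r_i$, apply Lemma 4 to $z=L\sqrt p\,v_i/r_i$. Multiply its two outputs by $r_i/(L\sqrt p)$, and call the results $h_i$ and $\hat h_i$. Set $v_{i+1}=h_i-\hat h_i$. By Lemmas 3 and 4,

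$$|v_{i+1}|\le r_{i+1},\qquad\|v_i-h_i\|_{(p)}\le CL^2\sqrt p\,r_i,\qquad|\hat h_i|\le(1+2/L)r_i .$$

Let $\hat v=\sum_{i<L}\hat h_i$. Then $v-\hat v=\sum_{i<L}(v_i-h_i)+v_L$, and $\|v_L\|_{(p)}\le3nr_L\le r$. Summing the geometric series proves both bounds. ∎

## 3. Affine constraints and monotone problems

We recall what a certificate provides, following [8]. Let (1) hold and put $\bar x=\sum_t\lambda_tx_t$.

1. *Minimisation.* If $\bar g_t\in\partial f(x_t)$ for a convex $f$, then $f(\bar x)-\min_Xf\le\varepsilon$.
2. *Saddle points.* Let $X=X_1\times X_2$, let $f$ be convex-concave, and let $\bar g_t\in\partial_1f(x_t)\times\partial_2(-f)(x_t)$. Then the duality gap of $\bar x$ is at most $\varepsilon$.
3. *Variational inequalities.* If $\bar g_t=F(x_t)$ for a monotone $F$, then $\sup_{x\in X}\langle F(x),\bar x-x\rangle\le\varepsilon$.

The first two statements follow from the subgradient and Jensen inequalities. The third follows from $\langle F(x),x_t-x\rangle\le\langle F(x_t),x_t-x\rangle$.

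For affine constraints, let node $i$ hold a convex function $f_i$ and data $A_i,b_i$. Consider

$$f_*=\min_{y}\Big\{f(y)=\frac1m\sum_if_i(y_i)\ :\ q(y)=\frac1m\sum_i(A_iy_i-b_i)=0\in\mathbb R^n\Big\}.$$

Let $\|\cdot\|$ be any norm, and assume that there is a Lagrange multiplier with $\|x_*\|\le R$. Take $X=\{x:\|x\|\le2R\}$. The dual oracle of node $i$ returns

$$y_i(x)\in\arg\min_{y_i}\{f_i(y_i)+\langle x,A_iy_i\rangle\},\qquad g^i=b_i-A_iy_i(x).$$

Each node forms $\hat y_i=\sum_t\lambda_ty_i(x_t)$ locally.

Weak duality gives $f(y(x_t))\le f_*+\langle\bar g_t,x_t\rangle$. Averaging and using (1), we get $f(\hat y)+2R\|q(\hat y)\|_*\le f_*+\varepsilon$. The multiplier gives $f(\hat y)+R\|q(\hat y)\|_*\ge f_*$. Hence

$$f(\hat y)-f_*\le\varepsilon,\qquad\|q(\hat y)\|_*\le\varepsilon/R. \tag{7}$$

This is the accuracy criterion of [1], now in an arbitrary norm.

## 4. Theoretical guarantees

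A *cut* is an affine function $a(x)=\sum_t\lambda_t\langle\bar g_t,x-x_t\rangle$ with public points $x_t$ and a public probability vector $\lambda$. It is the average of affine functions $a^i$, where node $i$ knows $a^i$. Each $a^i$ has its gradient in $S(X)$ and takes values in $[-1,1]$ on $X$. Condition (1) says that $a\ge-\varepsilon$ on $X$.

Set

$$\eta=\frac1{\lceil9L/\varepsilon\rceil},\qquad\Gamma=\frac{2500}{\eta^2},\qquad\beta_j=\frac{e^{-2^j}}{\Gamma},\qquad\varepsilon_j=(7j+1)\eta .$$

A cut has *level $j$ on $K$* if $\mu_K(a<-\varepsilon_j)\le\beta_j$.

The algorithms use two communication primitives, both implemented in Section 5. The first makes a linear measurement of $\bar g_t$ public. The second, $\operatorname{Publish}(K,a,p)$, produces a public affine function $\hat a$ with

$$\mu_K(|a-\hat a|>\eta)\le2e^{-p}. \tag{8}$$

We call $p$ the *depth* of the call.

### 4.1. Cuts of level zero

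> **Algorithm 1. PPS gradient method on $K\subset X$.**
> 1. Round $K$. Put $K_0=K\cap CLB_2$ and $x_1=0$. Let $T$ be the least power of two above $CL^6/\eta^2$.
> 2. For $t=1,\dots,T$, query $x_t$ and form $\hat g_t=\operatorname{PPS}(\bar g_t)$. Let $x_{t+1}$ be the projection of $x_t-\hat g_t/\sqrt{LT}$ onto $K_0$.
> 3. Return the cut with weights $\lambda_t=1/T$.

**Lemma 5.** *With high probability, Algorithm 1 uses $\widetilde O(\varepsilon^{-2})$ measurements and returns a cut of level $0$ on $K$.*

*Proof.* Let $b_t\le T$ be the number of measurements at step $t$, and note that $\log_2T\le CL$. By (3) and Bernstein's inequality, $\sum_t b_t\le CLT$. Hence $\sum_t|\hat g_t|^2\le CL^3T$. The usual estimate for projected gradient descent gives, for all $x\in K_0$,

$$\sum_t\langle\hat g_t,x_t-x\rangle\le\frac{\sqrt{LT}}2|x|^2+\frac1{2\sqrt{LT}}\sum_t|\hat g_t|^2\le CL^3\sqrt T .$$

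Let $\Delta_t$ be $\hat g_t$ minus its expectation over the choice of level. These are martingale differences with $|\Delta_t|\le CL\sqrt T$ and conditional second moments at most $CL^3$. The vector Bernstein inequality gives

$$\Big|\sum_t\Delta_t\Big|\le CL^2\sqrt T,\qquad\Big|\sum_t\langle\Delta_t,x_t\rangle\Big|\le CL^3\sqrt T .$$

The bias in (3) contributes at most $CL^2\sqrt T$. Thus $a\ge-CL^3/\sqrt T\ge-\eta$ on $K_0$.

The convex set $K\cap\{a<-\eta\}$ therefore misses the ball $CLB_2$. It lies in a half-space at distance $CL$ from the origin, so its measure is at most $\beta_0$ by Lemma A.1(d). ∎

### 4.2. Merging cuts

For affine functions $a,a'$ write $a_\theta=\theta a+(1-\theta)a'$.

**Lemma 6.** *Let $a,a'$ take values in $[-1,1]$ on $K$, and suppose that $\mu_K(a<-s,\ a'<-s)\le\beta$. Then some $\theta\in\eta\mathbb Z\cap[0,1]$ satisfies*

$$\mu_K(a_\theta<-s-3\eta)\le25\beta/\eta^2 .$$

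*Proof.* By Prékopa's theorem, the function

$$F(y)=\mu_K(|a-y_1|\le\eta,\ |a'-y_2|\le\eta)$$

is log-concave on $\mathbb R^2$. The convex set $\{F>\beta\}$ misses the open quadrant $\{y_1,y_2<-s-\eta\}$. A separating functional must have non-negative coefficients. Hence there is $\theta\in[0,1]$ such that $F(y)\le\beta$ whenever $\theta y_1+(1-\theta)y_2<-s-\eta$.

If $a_\theta(x)<-s-2\eta$, then a point of $\eta\mathbb Z^2$ nearest to $(a(x),a'(x))$ lies in this half-plane. At most $25/\eta^2$ grid points occur, and each accounts for measure at most $\beta$. Rounding $\theta$ to $\eta\mathbb Z$ changes $a_\theta$ by at most $\eta$. ∎

Call $s$ a *$\beta$-quantile* of $\hat a$ on $K$ if $\mu_K(\hat a\le s)\ge3\beta$ and $\mu_K(\hat a<s)\le9\beta$.

> **Algorithm 2. $\operatorname{Cut}(K,j)$.**
> 1. If $j=0$, return the output of Algorithm 1. Otherwise put $\beta=\beta_{j-1}$, $p=\ln(2/\beta^2)$ and $\beta'=250\beta^2/\eta^2$.
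> 2. Let $a=\operatorname{Cut}(K,j-1)$ and $\hat a=\operatorname{Publish}(K,a,p)$.
> 3. Let $K'=K\cap\{\hat a\le s\}$, where $s$ is a $\beta$-quantile of $\hat a$. If $\hat a$ is constant, use any non-constant affine function in its place in this step.
> 4. Let $a'=\operatorname{Cut}(K',j-1)$ and $\hat a'=\operatorname{Publish}(K,a',p)$.
> 5. For each $\theta\in\eta\mathbb Z\cap[0,1]$, compute a $\beta'$-quantile $s_\theta$ of $\hat a_\theta=\theta\hat a+(1-\theta)\hat a'$ on $K$. Return $a_\theta$ for the $\theta$ with the largest $s_\theta$.

**Lemma 7.** *If all subroutines succeed, $\operatorname{Cut}(K,j)$ returns a cut of level $j$ on $K$.*

*Proof.* We use induction on $j$, starting from Lemma 5. Write $e=\varepsilon_{j-1}$. By the induction hypothesis and (8),

$$\mu_K(\hat a<-e-\eta)\le\beta+\beta^2<3\beta .$$

Sublevel sets are nested, so $K'$ contains $K\cap\{\hat a<-e-\eta\}$. (If $\hat a$ is constant, this set is empty.) Also $\mu_K(K')\le9\beta$.

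Up to a set of measure $\beta^2$, every point with $a<-e-2\eta$ therefore lies in $K'$. The induction hypothesis on $K'$ gives

$$\mu_K(a<-e-2\eta,\ a'<-e-2\eta)\le\beta^2+9\beta\cdot\beta=10\beta^2 .$$

By Lemma 6, some grid value $\theta_*$ has $\mu_K(a_{\theta_*}<-e-5\eta)\le\beta'$.

For every $\theta$ we have $\mu_K(|a_\theta-\hat a_\theta|>\eta)\le2\beta^2\le\beta'$. Hence $\mu_K(\hat a_{\theta_*}<-e-6\eta)\le2\beta'$, which forces $s_{\theta_*}\ge-e-6\eta$. The selected $\theta$ has $s_\theta\ge s_{\theta_*}$, so

$$\mu_K(a_\theta<-e-7\eta)\le\mu_K(\hat a_\theta<s_\theta)+\beta'\le10\beta'=\Gamma\beta_{j-1}^2=\beta_j .\qquad∎$$

### 4.3. Choice of parameters

**Theorem 2.** *Let $J=\lceil\log_2(n\ln(1/\eta))\rceil$. If all subroutines succeed, $\operatorname{Cut}(X,J)$ returns an $\varepsilon$-certificate. It uses $\widetilde O(n/\varepsilon^2)$ queries and measurements, and the depths of its calls to Publish sum to $\widetilde O(n)$.*

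*Proof.* Suppose that the returned cut has $a(x)<-\varepsilon_J-\eta$ at some $x\in X$. Its gradient lies in $S(X)$, so $a<-\varepsilon_J$ on $x+\eta(X-x)$. This set has measure $\eta^n>\beta_J$, which contradicts Lemma 7. Since $J\le L$, we conclude that $a\ge-(7J+2)\eta\ge-\varepsilon$ on $X$.

Algorithm 1 is called $2^J=\widetilde O(n)$ times. For $j\ge1$ there are $2^{J-j}$ calls of $\operatorname{Cut}(\cdot,j)$, and each publishes twice at depth $2^j+O(L)$. The depths sum to $O(L2^J)=\widetilde O(n)$, and each is at most $(nL)^2$. ∎

## 5. Distributed setup

Fix a rooted spanning tree of the network. To make a linear measurement public, each node rounds its own value to $O(L)$ bits. The values are added on the way to the root, and the root broadcasts the sum. This costs $O(L)$ bits per edge and gives the accuracy required in Lemma 1.

The encoder of Theorem 1 is not linear, so it needs another aggregation scheme.

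**Lemma 8.** *For $1\le p\le(nL)^2$, $\operatorname{Publish}(K,a,p)$ can be implemented in polynomial time, with high probability, using $\widetilde O(p/\eta^2)$ bits per edge.*

*Proof.* Round $K$, and make $a(0)$ public to accuracy $\eta/2$ by summation. By (2), it remains to approximate $\nabla a=\frac1m\sum_i\nabla a^i$ within $\eta/2$ in the norm $\|\cdot\|_{(p)}$.

Put $r=\eta/(CL^4\sqrt p)$. Define $r_0=0$ and $r_{k+1}=(1+4/L)(r_k+r)$, so that $r_k\le e^4Lr$ for $k\le L$. A *pair of generation $k$* is a pair $(s,v)$ with $s\in S(K)$ and $|v|\le r_k$. It represents the vector $s+v$. Such pairs form a convex set, which grows with $k$.

To *encode* a pair, first use Lemma 1 with $\lceil(CL/r)^2\rceil$ measurements to describe some $s'\in S(K)$ with $|s-s'|\le r$. Then apply Theorem 1 to $s-s'+v$, with radius $r_k+r$, and call the result $v'$. The pair $(s',v')$ has generation $k+1$ and a code of $\widetilde O(p/\eta^2)$ bits. Moreover,

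$$\|(s+v)-(s'+v')\|_{(p)}\le CL^3\sqrt p\,r .$$

Node $i$ encodes $(\nabla a^i,0)$, gives this code weight $1$, and collects the codes of its children. While it holds two codes of equal weight, it decodes them, averages the pairs, and encodes the average with twice the weight. It then sends the remaining codes, at most $1+\log_2m$ of them, to its parent. The root takes the weighted average of its remaining pairs, encodes it and broadcasts the code.

Each input passes through at most $2+\log_2m\le L$ encodings. Averaging does not increase errors measured in a norm. The final error is therefore at most $CL^4\sqrt p\,r\le\eta/2$, by the choice of the constant in $r$. ∎

**Theorem 3.** *Let $X\subset\mathbb R^n$ be any convex body, given as in Section 1. Let $m$ nodes of a connected network share random bits and know a spanning tree. Suppose that all oracle answers lie in $S(X)$. They may depend arbitrarily on the past, but not on random bits that have not yet been used.*

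*Then, with probability at least $1-\delta$, all nodes obtain the same $\varepsilon$-certificate. The protocol runs in polynomial time, makes $\widetilde O(n/\varepsilon^2)$ oracle calls per node, and sends*

$$\widetilde O(n/\varepsilon^2)\ \text{ bits over each edge.}$$

*Proof.* Run $\operatorname{Cut}(X,J)$. By Theorem 2, the measurements cost $\widetilde O(n/\varepsilon^2)$ bits per edge. By Theorem 2 and Lemma 8, so do the calls to Publish. All other steps are local or public.

Every body that occurs is the intersection of $X$ with at most $J$ public half-spaces, and has relative volume $e^{-\widetilde O(n)}$. The subroutines of Appendix A.2 therefore take polynomial time. A union bound over their failures completes the proof. ∎

**Corollary 1.** *In the same model, suppose that $X$ has diameter at most $4R$ in some norm and that all oracle answers satisfy $\|g_t^i\|_*\le B$. Let $\varepsilon<BR$. With probability at least $1-\delta$, each problem of Section 3 can be solved to accuracy $\varepsilon$ in polynomial time with $\widetilde O(nB^2R^2/\varepsilon^2)$ bits per edge. In particular, (7) holds. Here the running time and $L$ are computed with $\varepsilon/(4BR)$ in place of $\varepsilon$.*

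*Proof.* Divide the answers by $4BR$ and apply Theorem 3. ∎

For problems 1–3 of Section 3, unbiased stochastic oracles with values in $S(X)$ cost no additional communication. Each node averages $C(n+L)/\varepsilon^2$ samples per query. By Hoeffding's inequality on a $\frac12$-net of $X-X$ with at most $5^n$ points, the error of each average lies in $\varepsilon S(X)$ with high probability. This adds at most $\varepsilon$ to (1).

The counting argument of [2] shows that the dependence on $n$ cannot be improved by more than logarithms for any body.

**Proposition 1.** *Let $m=2$ and let $X$ be any convex body. Suppose that, for all convex functions with subgradients in $S(X)$, a protocol gives both nodes an $\varepsilon$-minimiser of their average with probability at least $1/2$. Then it sends at least $n\log_2\frac1{8\varepsilon}-2$ bits in the worst case.*

*Proof.* Let $f_2=0$ and $f_1(x)=\|x-z\|$, where the norm has unit ball $X-X$ and $z\sim\mu_X$. Fix the randomness so that the success probability over $z$ is at least $1/2$.

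With at most $\ell$ bits, the second node has at most $2^{\ell+1}$ possible outputs. An output $x$ succeeds only if $z\in x+2\varepsilon(X-X)$. The Rogers–Shephard bound $\operatorname{vol}(X-X)\le4^n\operatorname{vol}X$ gives $2^{\ell+1}(8\varepsilon)^n\ge1/2$. ∎

## 6. Application example

### 6.1. WB problem

Fix $n+1$ points in a metric space. Node $i$ holds a distribution $\mu^i$ with finite first moment and has an oracle for Kantorovich potentials. The network minimises $f(\nu)=\frac1m\sum_iW_1(\mu^i,\nu)$ over distributions $\nu$ on these points.

Suppose that a public $\nu_0$ satisfies $f(\nu_0)\le R$. By the triangle inequality, every minimiser lies in

$$X=\{\nu:\ W_1(\nu,\nu_0)\le2R\}.$$

Membership in $X$ is a linear program. A potential is $1$-Lipschitz, so the corresponding subgradient varies by at most $4R$ over $X$. Theorem 3 gives accuracy $\varepsilon R$ with $\widetilde O(n/\varepsilon^2)$ bits per edge, whatever the diameter of the support. In particular, if $R=O(\min f)$, the result is a $(1+O(\varepsilon))$-approximation.

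### 6.2. Log-sum-exp

Let $f_i(x)=\ln\sum_jb_{ij}e^{\langle A_{ij},x\rangle}$ with $b_{ij}>0$. The simplified quantizer of [1] applies when the matrix of exponents is row-stochastic. Suppose only that the private rows satisfy $\|A_{ij}\|_*\le B$ for some norm whose unit ball is given as in Section 1.

Each gradient is a convex combination of rows. Corollary 1 therefore minimises the average over $\{\|x\|\le R\}$ with $\widetilde O(nB^2R^2/\varepsilon^2)$ bits per edge, independently of the number of rows.

## 7. Discussion

Nearly linear communication does not require a coordinate structure, a good prox-function or an exhaustive search through codebooks. In the model considered here, the body itself supplies the quantizer. Random measurements give a Euclidean approximation, and posterior covariances locate the few directions in which that approximation is insufficient. Cuts of twice the depth cost about twice as much and are needed half as often, so every level of the recursion has nearly linear cost.

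Two questions remain. One is the optimal dependence on $\varepsilon$ for monotone problems. The other is whether the number of rounds can be made to match the oracle complexity of the given body while keeping the same number of bits.

## Appendix A. Technical statements

### A.1. Common

We use the following known results. In the first three, $Y$ is an isotropic log-concave vector in $\mathbb R^n$ with compact support, independent of $G$.

- The Poincaré constant of $Y$ is at most $C\ln n$ [15].
- For every norm, $\mathbb E\|G\|\le C\ln n\cdot\mathbb E\|Y\|$ [14, Theorem 1.5].
- If $\tau\ge C\ln n$, then $\operatorname{Cov}(Y\mid Y+\tau G)\preceq2I$ with probability at least $1-n^{-20}$ [14, Proposition 2.3 and (44)].
- *Matrix deviation* [18]. For a symmetric set $S\subset B_2$, with probability at least $1-2e^{-L}$,
$$\sup_{v\in S}\big||\Phi_bv|-\sqrt b\,|v|\big|\le C\Big(\mathbb E\sup_{v\in S}\langle v,G\rangle+\sqrt L\Big).$$
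- The Brenier map between two smooth, strictly positive densities on $\mathbb R^n$ is a smooth diffeomorphism [19].
- *Vector Bernstein inequality* [20]. Suppose that martingale differences in a Euclidean space have norm at most $M$, and that their conditional second moments sum to at most $\sigma^2$. Then their sum has norm at most $C(\sigma\sqrt L+ML)$ with probability at least $1-2e^{-L}$.

**Lemma A.1.** *Let $K$ be rounded, with $w$ and $\Sigma$ as in Section 2.2. Then:*

*(a) $\mathbb E\sup_{g\in S(K)}\langle g,G\rangle\le CL$;*

*(b) the Poincaré constant of $w$ is at most $2L^2$;*

*(c) $\mathbb E\|\Sigma(w)\|_{op}\le C/L^2$;*

*(d) $\mu_K(\langle e,x\rangle\ge t)\le Ce^{-ct}$ for unit vectors $e$ and $t\ge0$.*

*Proof.* Let $Q=\operatorname{Cov}\mu_K$.

(a) The supremum equals $\|G\|$ for the norm with unit ball $K-K$. A centred uniform point of $K$ has norm at most $1$. Hence $\mathbb E\|G\|\le2\,\mathbb E\|Q^{1/2}G\|\le C\ln n$.

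(b) Poincaré constants are subadditive under convolution, and $C\ln n+L^2\le2L^2$.

(c) Let $A(y)=L^2\Sigma(y)$. Let $A'(y)$ be the corresponding covariance when the noise $LG$ is replaced by $LQ^{1/2}G$. Apply the third result above to $(2Q)^{-1/2}u$. It gives $\|A'(u+LQ^{1/2}G)\|_{op}\le5$ with probability at least $1-n^{-20}$.

The laws of the two noises are within $Cn\zeta$ in total variation. For $|y|\le\zeta^{-1/4}$, the two conditional densities differ by a factor at most $2$, so $A(y)\preceq2A'(y)$. Also $\mathbb P(|w|>\zeta^{-1/4})\le CnL^2\zeta^{1/2}$, and $\|A\|_{op}\le Cn^2$ everywhere. Therefore

$$\mathbb E\|A(w)\|_{op}\le10+Cn^2\big(n^{-20}+n\zeta+nL^2\zeta^{1/2}\big)\le C .$$

(d) This is the standard tail bound for a one-dimensional log-concave law with bounded mean and variance. ∎

### A.2. For the running time

Given a membership oracle and inner and outer balls, one can sample from a log-concave density on a convex body, to total variation error $e^{-L}$, in polynomial time [21]. We use this for uniform measures. We also use it for the density proportional to $\exp(-|y-x+x'|^2/2L^2)$ on $K\times K$, where $|y|$ is polynomially bounded with high probability. Polynomially many samples then round $K$ and estimate $\Sigma(y)$ and $H(z)$ to any inverse-polynomial accuracy.

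Convex programming over $K$, $K_0$ and $S(K)$ takes polynomial time, to exponentially small error [22]. Separation for $S(K)$ reduces to linear optimisation over $K$. The program in Lemma 1 has unit slack, and the projection errors in Algorithm 1 are absorbed by the constants of Lemma 5.

To find a $\beta$-quantile of a non-constant affine function, repeatedly cut the current body at a sample median of that function and round it again. With enough samples, each cut keeps between $45\%$ and $55\%$ of the volume. Estimate the successive volume ratios so that their products have relative error below $1\%$, and stop when the estimate first falls to $8\beta$ or less. The true measure then lies in $[3\beta,9\beta]$. This takes $O(\log(1/\beta))=\widetilde O(n)$ steps. For a constant function, its value is a $\beta$-quantile.

All parties run public computations on identical inputs with identical random bits, so they obtain identical results.
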